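# A Stochastic Conjugate Gradient Method That Beats the Monte Carlo Rate with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** -- A stochastic conjugate gradient method is given for the least squares approximation of a function that is observed exactly at random points of known density. The method captures $N$ samples at a time and stores $O(M+N)$ numbers, where $M$ is the number of basis functions. It converges almost surely for every square integrable function and every $N\ge1$. For a function of smoothness $s>1/2$, its mean square error after $n$ samples is $O((nN)^{-s-1/2})$, up to a logarithmic factor in $N$. With fixed memory it is therefore faster than the rate $1/n$ of averaged stochastic gradient methods and of least squares on all the samples. A lower bound shows that this dependence on samples and memory is optimal, up to logarithms, among methods that are linear in the observed values. For arbitrary methods, the exponent $s+1/2$ cannot be raised beyond $s+1$.

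## 1. Introduction

We study how fast the best approximation of a function $g$ from an $M$-dimensional space can be computed from a stream of samples, when only a few of the samples can be kept.

Jiang and Wilford [1] posed this problem for the predistortion of power amplifiers. Their model has three features. 1) The function is unknown, but its value at each input is observed exactly. 2) The inputs are random and cannot be steered, but their density is known. 3) Samples never run out, but only $N$ are captured at once.

The main theorem of [1] states that their stochastic conjugate gradient method, Algorithm SCG, converges in probability to the best approximation. Section 2 shows that this is false for fixed $N$, because the error of the latest sample set never dies out. The method has to be changed, and the question is what rate a changed method can reach.

Later work on stochastic conjugate gradient and momentum methods proves linear convergence for consistent systems [2,3], or for least squares problems whose matrix can be accessed by columns [4]. For a stream of samples from a function outside the approximating space, the benchmark is least squares on all $n$ samples, whose mean square error is of order $1/n$. Averaged and variance reduced stochastic gradient methods match it with $O(M)$ memory [5–8]. This rate is optimal for noisy data, but those methods make no use of features 1) and 2).

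Monte Carlo integration does use them. For a function of smoothness $s$, control variates from a fixed space of dimension $N$ give the error $N^{-2s}/n$ [9]. Control variates built from all the samples give the optimal error $n^{-2s-1}$ [10,12,13], at the price of a memory that grows with $n$. We know of no earlier method for this problem that has bounded memory and a rate faster than $1/n$.

This paper has two objectives. The first is a method that keeps the format of [1], with one conjugate gradient iteration per capture and no covariance matrix, and that converges almost surely and faster than $1/n$. The table compares the rates for $s>1/2$, without logarithms.

| Method | Numbers stored | Mean square error |
|---|---|---|
| Algorithm SCG [1] | $O(M+N)$ | need not tend to $0$ |
| Averaged or variance reduced gradients [5–8] | $O(M)$ | $n^{-1}$ |
| Fixed control variates [9] | $O(M+N)$ | $N^{-2s}n^{-1}$ |
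| Control variates from all samples [12,13] | $O(M+n)$ | $n^{-2s-1}$ |
| Theorem 1 | $O(M+N)$ | $(nN)^{-s-1/2}$ |

The second objective is to show that the last line is optimal. Theorem 2 proves this, up to logarithms, for methods that are linear in the observed values. Theorem 3 gives a weaker bound for all methods.

Several ingredients are borrowed. The local integration rule is classical stratified sampling with a polynomial control variate [10,11]. Visiting cells in order and waiting for each is the natural algorithm for the memory-bounded coupon collector of Raz and Zhan [14]. They proved time-space lower bounds for that model without error, and Dinur [15] proved them with bounded error. Theorem 3 adapts an idea from this line of work, namely that a small memory cannot notice that one of many cells is never visited. That argument works on a single scale and gives the exponent $s+1$. The sharp exponent comes from Lemma 3, which treats all scales and is the main technical contribution. Memory lower bounds of a different kind, for regression in high dimension, are in [16].

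Section 2 describes the method and Section 3 states the results. Sections 4 and 5 discuss implementation and multivariate functions. The proofs are in the Appendix.

## 2. The stochastic conjugate gradient method

Let $y_1,y_2,\dots$ be independent inputs with a known density $\rho$ on $[0,1]$, and let $z_t=g(y_t)$. A *capture* is a set of $N$ consecutive samples $(y_t,z_t)$. Write
$$\langle u,v\rangle=\int_0^1\rho\,u^*v,\qquad \|u\|^2=\langle u,u\rangle,\qquad \mathbf V=\operatorname{span}\{\phi_0,\dots,\phi_{M-1}\},$$
where the $\phi_j$ are complex valued and linearly independent in $L^2(\rho)$.

**Problem 1.** Find the $\bar u\in\mathbf V$ that minimizes $\|g-u\|$. Equivalently, solve $\langle\phi_j,\bar u\rangle=\langle\phi_j,g\rangle$ for all $j$.

As in [1], the error of $u\in\mathbf V$ is $H(u)=\|u-\bar u\|^2$.

Algorithm SCG replaces every inner product by an average over the current capture. To see that this is not enough, let $\varepsilon>0$ be its threshold for skipping a step, and take
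$$M=1,\qquad \phi_0=1,\qquad \rho=1,\qquad g(y)=8\sqrt\varepsilon\,y .$$
The sample inner products are exact on $\mathbf V$, and all three assumptions of [1] hold on $\mathbf V$. Each iteration either moves to the mean $\bar u^k$ of the captured values or is skipped because it is already within $\sqrt\varepsilon$ of that mean. With probability $4^{-N}$ all captured inputs exceed $3/4$, and then $\bar u^k-\bar u\ge2\sqrt\varepsilon$. Hence $\Pr(H(u^k)\ge\varepsilon)\ge4^{-N}$ for every $k$. Also, almost surely no iterate equals $\bar u$. The proof in [1] fails at its equation (A.6), where $u^k-\bar u^k$ and $u^k-\bar u$ are treated as the same function.

Since $\rho$ is known, only the numbers $\langle\phi_j,g\rangle$ need samples. We estimate them by a procedure called a *sweep*.

Fix an integer $\nu\ge1$, the order, and let $m$ be a multiple of $N$. Divide $[0,1]$ into $m$ equal *cells*. Each cell has $\nu+1$ *targets*. The first $\nu$ targets are the odd-numbered parts of a division of the cell into $2\nu$ equal parts. The last target is the whole cell.

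The cells are opened in groups of $N$, from left to right. An open cell accepts the first sample that falls in its first target, then the next sample that falls in its second target, and so on. All other samples are discarded. When every cell of the group has accepted $\nu+1$ samples, the next group is opened.

For a cell $I$, let $P_I$ be the polynomial of degree less than $\nu$ through its first $\nu$ samples, and let $(y_I,z_I)$ be its last sample. With $\rho(I)=\int_I\rho$, the sweep returns
$$\langle\phi_j,g\rangle_m=\sum_I\left[\int_I\rho\,\phi_j^*P_I+\rho(I)\,\phi_j(y_I)^*\big(z_I-P_I(y_I)\big)\right].\tag{2.1}$$
A cell is added to this sum as soon as it is finished, and is then forgotten.

**Algorithm SCG_SWEEP**

At start: choose the order $\nu$ and a mode, *refining* or *averaging*. Set $m=N$, $b=0$, $u^0=0$, and begin a sweep.

loop for $k=1,2,\dots$

1. Capture $N$ samples and pass them in order to the current sweep.
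2. Whenever a sweep ends, update $b$ as follows and begin a new sweep.
   - Refining mode: set $b_j=\langle\phi_j,g\rangle_m$ and double $m$.
   - Averaging mode: set $b_j$ to the mean of (2.1) over all completed sweeps.
3. If $M$ divides $k-1$, reset by setting $\tilde b=b$ and $v^{k-1}=0$.
4. With the convention $0/0=0$, compute
$$\gamma_j=\tilde b_j-\langle\phi_j,u^{k-1}\rangle,\qquad r^{k-1}=\sum_j\gamma_j\phi_j,\tag{2.2}$$
$$v^k=r^{k-1}-\frac{\langle v^{k-1},r^{k-1}\rangle}{\langle v^{k-1},v^{k-1}\rangle}\,v^{k-1},\qquad u^k=u^{k-1}+\frac{\sum_j|\gamma_j|^2}{\langle v^k,v^k\rangle}\,v^k.\tag{2.3}$$

end loop

Between two resets, (2.2) and (2.3) are the conjugate gradient method for the equations $\langle\phi_j,u\rangle=\tilde b_j$. For fixed $\nu$ the algorithm stores $O(M+N)$ numbers.

## 3. The convergence analysis

**Assumptions**

1) The density satisfies $0<\rho_-\le\rho\le\rho_+<\infty$.

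2) The basis functions are bounded and $g\in L^2[0,1]$. We put $\kappa=\sup_y\sum_j|\psi_j(y)|^2$, where $\{\psi_j\}$ is an orthonormal basis of $\mathbf V$.

Section 4.4 explains how to dispense with the first assumption. Nothing is assumed about the size of $N$ or about sample covariance matrices.

Let $e_m(g)$ be the distance in $L^2[0,1]$ from $g$ to the piecewise polynomials of degree less than $\nu$ on $m$ equal cells. For $0\le s\le\nu$ define
$$\mathcal A^s=\{g:\ \|g\|_{L^2[0,1]}\le1,\ \ e_m(g)\le m^{-s}\text{ for all }m\}.$$
Thus $\mathcal A^0$ is the unit ball of $L^2$.

For $s>0$, let $\mathcal C^s$ be the Hölder ball. It consists of the real functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $1$, the last of them being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $1$. Taylor's formula gives $\mathcal C^s\subset\mathcal A^s$ for $s\le\nu$.

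The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 1 and 2 and Theorem 1 they depend only on $\nu,\rho_\pm,\kappa$. We write $\ell=\ln(eN)$.

The *mark* of a sample is the cell that accepts it, or "none". The marks determine when each sweep ends.

**Lemma 1.** Let $\hat u\in\mathbf V$ solve $\langle\phi_j,\hat u\rangle=\langle\phi_j,g\rangle_m$ for all $j$. Conditionally on all the marks, different sweeps are independent, $\hat u$ has mean $\bar u$, and
$$\mathbf E\big(H(\hat u)\mid\text{marks}\big)\le C\,e_m(g)^2/m.\tag{3.1}$$

**Proof.** See Appendix.

**Lemma 2.** Let $T_m$ be the number of samples consumed by a sweep with $m$ cells. For each $p\ge1$, with $C_p$ depending also on $p$,
$$(\mathbf E\,T_m^p)^{1/p}\le C_p\,\ell\,m^2/N,\qquad \Pr(T_N>x)\le CNe^{-cx/N}.\tag{3.2}$$

**Proof.** See Appendix.

So $n$ samples pay for a sweep with about $\sqrt{nN}$ cells, and such a sweep has error about $(nN)^{-s-1/2}$.

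**Theorem 1.** Let $N\ge1$ be arbitrary, let $u^k$ be computed by Algorithm SCG_SWEEP, and put $n=kN$.

1) For every $g\in L^2$ and in either mode, $H(u^k)\to0$ almost surely and in mean.

2) There is a $k_0$, depending only on $\nu,\rho_\pm,M$, such that for all $g\in\mathcal A^s$ and $k\ge k_0\ell$,
$$\mathbf E\,H(u^k)\le C\left(\frac{\ell}{nN}\right)^{s+1/2}\quad\text{in refining mode},\tag{3.3}$$
$$\mathbf E\,H(u^k)\le \frac{C\,\ell}{N^{2s}\,n}\quad\text{in averaging mode}.\tag{3.4}$$

3) In refining mode, for $g\in\mathcal A^s$ and every $\delta>0$, we have $H(u^k)=o(k^{-s-1/2+\delta})$ almost surely.

**Proof.** See Appendix.

The algorithm is not told $s$, and the bounds do not involve the condition number of the covariance matrix. For a smooth function, such as the sine used in the experiments of [1], any prescribed power of $1/n$ is reached by a suitable fixed $\nu$, even with $N=1$.

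The refining mode discards almost every sample, so one might expect a better method to exist. To decide this we need a model of memory. Let $\mathbf y_k,\mathbf z_k$ be the vectors of inputs and values in capture $k$.

A *linear method with memory $K$* has a control state $c_k$ with at most $2^K$ possible values, and registers $X_k\in\mathbb C^K$. It starts from a fixed $c_0$ and $X_0=0$, and updates by
$$c_k=\chi_k(c_{k-1},\mathbf y_k),\qquad X_k=F_k(c_{k-1},\mathbf y_k)X_{k-1}+G_k(c_{k-1},\mathbf y_k)\mathbf z_k.\tag{3.5}$$
Its output $u\in\mathbf V$ is a linear function of the last registers, chosen by the last control state.

The maps in (3.5) are arbitrary measurable maps, with the matrices $F_k,G_k$ bounded. They may depend on $n,s,\rho,\mathbf V$, and on a random seed that is independent of the samples and is stored for free. The class includes the Kaczmarz method, averaged, momentum and variance reduced gradient methods with prescribed steps, and fixed control variates. Section 4.3 shows that it also includes the sweeps, with $K=O(M+N\ln n)$.

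In the rest of this section, constants depend only on $s,\rho,\mathbf V$. We assume that $n$ exceeds such a constant and that
$$N\le K\le n/(\ln n)^4.\tag{3.6}$$

Fix $\phi\in\mathbf V$ with $\|\phi\|=1$ and with real part not almost everywhere zero. For a linear method and real $g$,
$$\operatorname{Re}\langle\phi,u\rangle=\sum_{t\le n}w_t\,g(y_t),\tag{3.7}$$
where the real weights $w_t$ depend only on the inputs and the seed. Put
$$\eta^2=\sup_{g\in\mathcal C^s}\mathbf E\,H(u),\qquad \Delta=K(\ln n)^3.$$

**Lemma 3.** For every linear method with memory $K$ and every integer $L$ with $\Delta\le L\le n$, there is a random set $\mathcal E_L\subset\{1,\dots,n\}$ such that
$$\mathbf E|\mathcal E_L|\le C\,\frac{n\Delta}{L},\qquad \mathbf E\sum_{t\notin\mathcal E_L}w_t^2\le C(\ln n)^3L^{2s}\eta^2.\tag{3.8}$$

**Proof.** See Appendix.

Informally, a sample with a large weight leaves an error on the scale $1/L$ unless its position is remembered until another sample falls nearby. That wait takes about $L$ samples, and only about $K$ positions can wait at once.

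**Theorem 2.** Let $s>0$. Every linear method with memory $K$ satisfies
$$\sup_{g\in\mathcal C^s}\mathbf E\,H(u)\ \ge\ \frac{c}{(\ln n)^{6s+7}}\,\min\left\{\frac1{K^{2s}\,n},\ \frac1{(nK)^{s+1/2}}\right\}.\tag{3.9}$$

**Proof.** See Appendix.

The first term is the smaller one for $s<1/2$, and the second for $s>1/2$. Up to logarithms, the averaging mode is therefore optimal among linear methods for $s\le1/2$, and the refining mode for $s\ge1/2$. In particular, a linear method with logarithmic memory can improve on the exponent of $1/n$ exactly when $s>1/2$.

A *general method with $K$ bits* has a state $c_k=\chi_k(c_{k-1},\mathbf y_k,\mathbf z_k)$ with at most $2^K$ values, and outputs any function of its last state. A free random seed is again allowed.

**Theorem 3.** Let $s>0$. Every general method with $K$ bits satisfies
$$\sup_{g\in\mathcal C^s}\mathbf E\,H(u)\ge c\,(nK)^{-s-1}.\tag{3.10}$$

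**Proof.** See Appendix.

With a logarithmic number of bits, no method can therefore approach the exponent $2s+1$ of unlimited memory. We have not closed the gap between $s+1/2$ and $s+1$ for nonlinear methods.

## 4. Implementation considerations

### 4.1 Complexity

The integrals in (2.1)–(2.3) involve known functions only and consume no samples. Our analysis takes them to be exact. If $\rho$ and the basis functions are step functions given by look-up tables with $B$ entries, they are finite sums. For fixed $\nu$, an iteration then costs $O(MN+MB)$ operations, as in [1].

### 4.2 Choice of the mode

Both modes can be run on the same samples. Report the refining iterate if it is within $n^{-1/2}\ln n$ of the averaging iterate, and report the averaging iterate otherwise.

For fixed $N$, the law of the iterated logarithm shows that the averaging iterate is almost surely within $O(\sqrt{\ln\ln n/n})$ of $\bar u$. The reported function therefore has $H=O((\ln n)^2/n)$ almost surely for every $g\in L^2$. If $g\in\mathcal A^s$ with $s>1/2$, the test is eventually always passed, so the rate in part 3) of Theorem 1 is kept.

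### 4.3 Stored inputs

Suppose each interpolation node is stored with accuracy $m^{-\nu}$, rounded within its target. This takes $O(\ln n)$ bits per node.

For $g\in\mathcal C^s$, take $Q$ in the proof of Lemma 1 to be a Taylor polynomial of $g$. Its derivative is bounded, so rounding changes the interpolated values of $P_I-Q$ by $O(m^{-\nu})$. Hence $|g-P_I|\le Cm^{-s}$ on $I$. The last sample of a cell is used at once and is not rounded, so (2.1) stays unbiased.

The solution of $\langle\phi_j,u\rangle=b_j$ thus still obeys (3.3) and (3.4). It is the output of a linear method with $K=O(M+N\ln n)$.

### 4.4 The density

For an arbitrary known density, change the variable to $x=\int_0^y\rho$. The inputs become uniform and Problem 1 is unchanged. Part 1) of Theorem 1 then holds for every $g\in L^2(\rho)$, and the other parts hold with smoothness measured in $x$.

The rates faster than $1/n$ depend on exact values and a known density, both of which are part of the model of [1]. They are not claimed for noisy values or an estimated density.

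## 5. Multivariate functions

On $[0,1]^d$, let the cells be $m$ equal cubes. Start from the least $d$-th power $m\ge N$, refine by the factor $2^d$, and allow the last group to be incomplete.

Fix a unisolvent set of interior points of the unit cube for the polynomials of total degree less than $\nu$. As interpolation targets, use copies in each cell of small cubes around these points, small enough that the Lagrange polynomials stay uniformly bounded. For $g$ in a Hölder ball of order $s\le\nu$ we have $e_m(g)\le Cm^{-s/d}$.

In the lower bounds, take $L$ to be a $d$-th power and use products of the bump functions of the Appendix. Each point then meets at most $3^d$ bumps instead of $3$.

The proofs use the geometry only through these facts. Theorems 1–3 therefore hold for Hölder balls with $s/d$ in place of $s$ in the rates, and the refining mode beats $1/n$ when $s>d/2$.

## 6. Conclusions

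Algorithm SCG need not converge with a fixed sample size. Replacing its sample averages by sweeps gives almost sure convergence for every sample size, with the same order of memory. For smooth functions it also gives a rate faster than that of least squares on all the samples.

For linear methods, the best error with $n$ samples and memory $K$ is $\min\{K^{-2s}/n,(nK)^{-s-1/2}\}$ up to logarithms. The exact logarithmic factors and the exact exponent for nonlinear methods remain open.

**Appendix**

**Proof of Lemma 1.**
At each time the current targets are disjoint and are determined by the earlier marks. Given all the marks, the accepted inputs are therefore independent, and each has the law $\rho$ conditioned on its target. All expectations in this proof are conditional on the marks.

Formula (2.1) is conjugate linear in $\phi_j$, so we may use the orthonormal basis $\{\psi_j\}$. Given $P_I$, the contribution of $I$ has mean $(\int_I\rho\,\psi_j^*g)_j$. Its total variance is at most
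$$\rho(I)\int_I\rho\sum_j|\psi_j|^2\,|g-P_I|^2\le\frac{\kappa\rho_+^2}{m}\int_I|g-P_I|^2 .$$

Let $Q$ be the best approximation of $g$ in $L^2(I)$ of degree less than $\nu$. Then $P_I-Q$ interpolates $g-Q$. The nodes are at least $1/(2\nu m)$ apart, so the Lagrange polynomials are bounded on $I$ by $(2\nu)^{\nu-1}$. Each node has density at most $2\nu m\rho_+/\rho_-$. Hence
$$\mathbf E\int_I|P_I-Q|^2\le C\int_I|g-Q|^2 .$$
The errors of the cells are independent and centered. Adding their variances gives (3.1). ∎

**Proof of Lemma 2.**
An open cell waits for $\nu+1$ successive events, each of probability at least $\rho_-/(2\nu m)$ per sample. Its waiting time exceeds $x$ with probability at most $Ce^{-cx/m}$.

By a union bound, the time for a group exceeds $x$ with probability at most $CNe^{-cx/m}$. For $m=N$ this is the second claim. Integrating the tail bounds the $L^p$ norm of the time for a group by $C_p\ell m$. Minkowski's inequality over the $m/N$ groups gives the first claim. ∎

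**Proof of Theorem 1.**
Let $\hat u(t)\in\mathbf V$ solve $\langle\phi_j,u\rangle=b_j$, with $b$ as it stands after $t$ samples. Conjugate gradients solve an $M$-dimensional positive definite system in at most $M$ steps, and never increase the energy norm of the error [17].

Let $k\ge4M$, and let $n_0<n_1$ be the sample counts at the last two resets. They are deterministic and lie in $[n/2,n]$. The current cycle starts from $\hat u(n_0)$ and solves for $\hat u(n_1)$. Hence
$$\|u^k-\bar u\|\le2\|\hat u(n_1)-\bar u\|+\|\hat u(n_0)-\bar u\|.\tag{A.1}$$
It suffices to treat $\hat u(t)$ for $n/2\le t\le n$.

We first prove 2). By (3.2), the probability that no sweep is complete at time $t$ is at most $CNe^{-ck}$. For $k\ge k_0\ell$ this is at most $C(nN)^{-\nu-1}$. On that event $H(\hat u(t))=\|\bar u\|^2\le\rho_+$, so its contribution is within both bounds. We exclude it below.

In refining mode, let $m_j=2^jN$ and let $J\ge0$ be the index of the last completed sweep. Put $m_*=(tN/\ell)^{1/2}$. Lemma 2 with $p=\nu+1$ gives
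$$\Pr(J=j)\le\Pr(T_{m_0}+\dots+T_{m_{j+1}}>t)\le C(m_j/m_*)^{2\nu+2}.$$
Since $J$ is determined by the marks, Lemma 1 bounds the expected error by
$$C\,m_*^{-2s-1}+C\sum_{m_j\le m_*}m_j^{-2s-1}(m_j/m_*)^{2\nu+2}\le C\,m_*^{-2s-1}.$$
This is (3.3).

In averaging mode, let $J$ be the number of completed sweeps. For $J\ge1$, Lemma 1 bounds the conditional error by $CN^{-2s-1}/J$. Lemma 2 with $p=2$ gives $\Pr(J<j)\le(j/j_*)^2$, where $j_*=ct/(\ell N)$. Therefore
$$\mathbf E(J^{-1};\,J\ge1)\le\sum_{i\ge0}2^{-i}\min\{1,\,4^{i+1}/j_*^2\}\le C/j_* .$$
This is (3.4).

Convergence in mean in 1) follows from 2) with $s=0$, after scaling $g$. Almost sure convergence in averaging mode follows from the strong law of large numbers and (A.1).

In refining mode, let $\hat u_j$ be the result of sweep $j$. For every $\delta>0$, Lemmas 1 and 2 give
$$\sum_j m_j^{2s+1-\delta}\,\mathbf E\,H(\hat u_j)<\infty,\qquad\sum_j\Pr(T_{m_j}>m_j^{2+\delta})<\infty .$$
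Almost surely, then, $H(\hat u_j)=o(m_j^{-2s-1+\delta})$ and $t=O(m_J^{2+\delta})$. Since $\delta$ is arbitrary, (A.1) gives 3). The case $s=0$ completes 1). ∎

**Test functions for the lower bounds.**
Put $f=\rho\operatorname{Re}\phi$, which is bounded and not zero. For real $g$,
$$\Big(\operatorname{Re}\langle\phi,u\rangle-\int fg\Big)^2\le H(u).\tag{A.2}$$

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. For an integer $L$, let $\theta_i(y)=\theta(Ly-i)$ for $0\le i<L$. We say that a sample *hits* $i$ if its input lies in the support of $\theta_i$. A sample hits at most three indices, and it hits a given index with probability at most $3\rho_+/L$.

For all signs $\sigma_i=\pm1$,
$$cL^{-s}\sum_i\sigma_i\theta_i\in\mathcal C^s,\tag{A.3}$$
and the same holds for a sum over any subset of the indices. For large $L$ there is also a constant $c_1>0$ with
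$$\Big|\int f\theta_i\Big|\le\frac CL,\qquad\sum_i\Big|\int f\theta_i\Big|\ge c_1.\tag{A.4}$$
Indeed, the sum tends to $\int|f|\cdot\int\theta$. This is clear for continuous $f$, and it extends by density because the sum is $3$-Lipschitz in $f\in L^1$.

For a linear method, define $e\in\mathbb R^L$ by $e(i)=\sum_tw_t\theta_i(y_t)-\int f\theta_i$. Averaging (A.2) over independent signs in (A.3) gives
$$\mathbf E|e|^2\le CL^{2s}\eta^2,\tag{A.5}$$
where $|\cdot|$ is the Euclidean norm.

**Proof of Lemma 3.**
We condition on the seed and average over it at the end. We regard the registers as $2K$ real numbers.

Let $\alpha\in(0,1)$ be a small constant, fixed in Step 2. Let $h$ be the largest integer with $2^hN\le\alpha L$. For large $n$ we have $0\le h\le C\ln n$. Append at most $n$ samples, which the method ignores, so that the number of captures is a multiple of $2^h$.

A *block of level $l$*, for $0\le l\le h$, is a dyadic interval of $2^l$ captures. For a block $B$, let $O_B$ be the set of indices hit by its samples, and put
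$$x_B(i)=\sum_{t\in B}w_t\theta_i(y_t).$$
The vector $x_B$ vanishes outside $O_B$.

*Step 1. Each $x_B$ is close to one of a few fixed subspaces.* Let $\mathcal G_a$ be the $\sigma$-field generated by $c_a$ and the inputs after capture $a$. By (3.5), these $\sigma$-fields decrease with $a$.

Let $Y_a$ be the $L\times2K$ matrix whose row $i$ holds the registers after capture $a$ when $g=\theta_i$. Unrolling (3.5) gives
$$e(i)=(Y_a\lambda_a)(i)+\sum_{t>aN}w_t\theta_i(y_t)-\int f\theta_i ,$$
where the vector $\lambda_a$ and the weights with $t>aN$ are $\mathcal G_a$-measurable. The later inputs are independent of $(Y_a,c_a)$. Hence $\mathbf E(Y_a\mid\mathcal G_a)=\bar Y_a(c_a)$ for a deterministic function $\bar Y_a$.

If $B$ consists of the captures $a+1,\dots,a'$, it follows that
$$d_B:=\mathbf E(e\mid\mathcal G_a)-\mathbf E(e\mid\mathcal G_{a'})=x_B-v_B,\qquad v_B=\bar Y_{a'}(c_{a'})\lambda_{a'}-\bar Y_a(c_a)\lambda_a .$$
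The vector $v_B$ lies in the sum $\mathcal U_B(c_a,c_{a'})$ of the column spaces of the two matrices. For each $B$ there are at most $4^K$ such subspaces. They are deterministic and have dimension at most $4K$.

Reverse martingale differences are orthogonal, so for each $l$,
$$\sum_{B\text{ of level }l}\mathbf E|d_B|^2\le\mathbf E|e|^2.\tag{A.6}$$

*Step 2. Vectors in these subspaces cannot concentrate on $O_B$.* Let $\mathcal S_B$ be the family of sets $\{i:|v(i)|\ge1\}$, where $v$ ranges over all the subspaces belonging to $B$. An arrangement of $2L$ hyperplanes in $\mathbb R^{4K}$ has at most $(4L+1)^{4K}$ faces. Thus $|\mathcal S_B|\le4^K(4L+1)^{4K}$.

Fix a set $S$ of $q$ indices. If $|S\cap O_B|>q/2$, then at least $q/6$ samples of $B$ hit $S$. The number of such samples is binomial with mean at most $3\rho_+\alpha q$. By Chernoff's bound the probability is at most $(18e\rho_+\alpha)^{q/6}$. Fix $\alpha$ so that this is at most $e^{-q}$.

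Put $D=\lceil CK\ln n\rceil$ with $C$ large. Call $B$ *good* if
$$|S\setminus O_B|\ge|S\cap O_B|\quad\text{for all }S\in\mathcal S_B\text{ with }|S|\ge D.\tag{A.7}$$
By a union bound, each block is good with probability at least $1-n^{-3}$.

*Step 3. Each $x_B$ is small outside a set known at the end of $B$.* Let $\mathbf E_B$ denote expectation given all inputs up to the end of $B$, and put $\tau_i^2=\mathbf E_B\,v_B(i)^2$. Let $R_B$ consist of the $2D$ indices in $O_B$ with the largest $\tau_i$, or of all of $O_B$ if it has fewer elements. Define $\xi_B(i)=x_B(i)$ for $i\notin R_B$, and $\xi_B(i)=0$ otherwise. We claim that if $B$ is good, then
$$\mathbf E_B|\xi_B|^2\le128\,\mathbf E_B|d_B|^2.\tag{A.8}$$

Let $W$ be a centered Gaussian vector with covariance $\mathbf E_B\,v_Bv_B^T$. It lies in $\mathcal U_B(c_a,c_{a'})$. For $x>0$ put
$$A_x=\{i\in O_B:\tau_i\ge x\},\qquad S_x=\{i:|W(i)|\ge x/4\}\in\mathcal S_B .$$
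Suppose $A_x\not\subset R_B$. Then $|A_x|>2D$. Each $i\in A_x$ belongs to $S_x$ with probability at least $3/4$. By Markov's inequality, $S_x$ contains at least half of $A_x$ with probability at least $1/2$. In that case (A.7) gives $|S_x\setminus O_B|\ge|A_x|/2$.

Consequently $|A_x\setminus R_B|\le4\,\mathbf E_W|S_x\setminus O_B|$ for every $x>0$. Integrating against $2x\,dx$ gives
$$\sum_{i\in O_B\setminus R_B}\tau_i^2\le64\sum_{i\notin O_B}\tau_i^2 .$$
Outside $O_B$ we have $v_B=-d_B$, and on $O_B$ we have $x_B(i)^2\le2v_B(i)^2+2d_B(i)^2$. This proves (A.8).

*Step 4. The set $\mathcal E_L$.* Let $\Omega$ be the event that all blocks are good and that no index is hit more than $6\ln n$ times within a block of level $h$. There are at most $4n$ blocks. Step 2 and Chernoff's bound therefore give $\Pr(\Omega^c)\le Cn^{-2}$. Outside $\Omega$, put every sample in $\mathcal E_L$.

On $\Omega$, consider a sample $t$. Let $i=\lfloor Ly_t\rfloor$, so that $\theta_i(y_t)=1$. Let $B_0\subset\dots\subset B_h$ be the blocks containing $t$, and put $B_l'=B_{l+1}\setminus B_l$. Put $t$ in $\mathcal E_L$ if any of the following holds:

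(a) another sample of $B_0$ hits $i$;

(b) $i\in R_{B_h}$;

(c) $i\in R_{B_l}\cap R_{B_l'}$ for some $l<h$.

The expected number of samples in case (a) is at most $CnN/L$. There are at most $Cn/L$ blocks of level $h$, so case (b) gives at most $CnD\ln n/L$ samples.

For case (c), let $B$ and $B'$ be the earlier and later halves of a block. The set $R_B$ is determined before $B'$ begins, and $R_{B'}\subset O_{B'}$. Writing $|B'|$ for the number of samples in $B'$, we get
$$\mathbf E|R_B\cap R_{B'}|\le2D\cdot3\rho_+|B'|/L .$$
The sum over all such pairs is at most $CnDh/L$. On $\Omega$, each common index accounts for at most $6\ln n$ samples. Altogether $\mathbf E|\mathcal E_L|\le CnK(\ln n)^3/L$.

*Step 5. The other weights.* Let $t\notin\mathcal E_L$. Since (a) fails, $x_{B_0}(i)=w_t$. Since (b) fails, there is a least $l$ with $i\notin R_{B_l}$. Since (c) fails, $i\notin R_{B_j'}$ for every $j<l$. The identity $x_{B_l}=x_{B_0}+\sum_{j<l}x_{B_j'}$ now gives
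$$w_t=\xi_{B_l}(i)-\sum_{j<l}\xi_{B_j'}(i).$$

On $\Omega$, each pair $(B,i)$ occurs in this formula for at most $6\ln n$ samples. By the Cauchy–Schwarz inequality,
$$\sum_{t\notin\mathcal E_L}w_t^2\le6(h+1)\ln n\sum_{B\text{ good}}|\xi_B|^2 .$$
Whether $B$ is good is known at the end of $B$. So (A.8) and (A.6) bound the expectation by $C(\ln n)^3\,\mathbf E|e|^2$. Averaging over the seed and using (A.5) proves (3.8). ∎

**Proof of Theorem 2.**
Let $L_j=2^j\lceil\Delta\rceil$. Let $m=L_p$ be the first of these numbers that is at least $C_1\sqrt{n\Delta}$, where the constant $C_1$ is chosen below. By (3.6), $m\le n$ for large $n$. Write $\mathcal E^j=\mathcal E_{L_j}$ and $\mathcal E^{-1}=\{1,\dots,n\}$.

Every $t\notin\mathcal E^p$ lies in $\mathcal E^{j-1}\setminus\mathcal E^j$ for some $0\le j\le p$. The Cauchy–Schwarz inequality and Lemma 3 give
$$\mathbf E\sum_{t\notin\mathcal E^p}|w_t|\le\sum_{j=0}^p\big(\mathbf E|\mathcal E^{j-1}|\big)^{1/2}\Big(\mathbf E\sum_{t\notin\mathcal E^j}w_t^2\Big)^{1/2}\le C\eta(\ln n)^{3/2}\sqrt{n\Delta}\,\sum_{j=0}^pL_j^{s-1/2}.\tag{A.9}$$

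Now use the functions $\theta_i$ with $L=m$. Let $U$ be the set of indices hit by samples in $\mathcal E^p$. By (A.4) and (3.8),
$$\mathbf E\sum_{i\in U}\Big|\int f\theta_i\Big|\le\frac{Cn\Delta}{m^2}\le\frac{c_1}2$$
once $C_1$ is large enough. For $i\notin U$,
$$\Big|\int f\theta_i\Big|\le|e(i)|+\sum_{t\notin\mathcal E^p}|w_t|\,\theta_i(y_t).$$

Sum this over $i\notin U$ and take expectations. By (A.4), (A.5) and (A.9),
$$\frac{c_1}2\le C\eta\,m^{s+1/2}+3\,\mathbf E\sum_{t\notin\mathcal E^p}|w_t|\le C\eta(\ln n)^{5/2}\sqrt{n\Delta}\,\max\{\Delta^{s-1/2},\,m^{s-1/2}\}.$$
Since $m$ is of order $\sqrt{n\Delta}$, we obtain
$$\eta^2\ge c(\ln n)^{-5}\min\{\Delta^{-2s}n^{-1},\ (n\Delta)^{-s-1/2}\}.$$
Substituting $\Delta=K(\ln n)^3$ gives (3.9). ∎

**Proof of Theorem 3.**
Let $L=\lceil C_1\sqrt{nK}\rceil$ with $C_1$ a large constant. Then $N\le L\le n$ for large $n$. By (A.4), there is a set $\mathcal I$ of at least $cL$ indices, all congruent modulo $3$, with $|\int f\theta_i|\ge c/L$. The supports of these $\theta_i$ are disjoint. For signs $\sigma$, let
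$$g_\sigma=cL^{-s}\sum_{i\in\mathcal I}\sigma_i\theta_i\in\mathcal C^s .$$

Divide the stream into at most $2n/L$ equal blocks of whole captures, each with between $L$ and $2L$ samples. The last block is padded with ignored samples. Fix $\sigma$ and the seed. The states at the ends of the blocks then form a Markov chain.

Within one block, let $\omega_i$ be the indicator that $i\in\mathcal I$ is not hit. Its mean $q_i$ is at least $c$. Indicators of empty bins are negatively associated [18]. Treating positive and negative coefficients separately by the Cauchy–Schwarz inequality, and using Hoeffding's lemma, we get
$$\mathbf E\exp\Big(\sum_ia_i(\omega_i-q_i)\Big)\le\exp(|a|^2/4)\quad\text{for all real }a .$$
For an event $A$, apply Jensen's inequality on $A$ with $a_i=2(\mathbf E(\omega_i\mid A)-q_i)$. This gives the usual level-one inequality
$$\sum_i\big(\mathbf E(\omega_i\mid A)-q_i\big)^2\le\ln\frac1{\Pr(A)}.\tag{A.10}$$

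Conditioning a block $B$ on $\omega_i=1$ multiplies its transition probabilities by $1+\zeta_{i,B}$, where
$$\zeta_{i,B}=q_i^{-1}\,\mathbf E(\omega_i\mid\text{initial and final state of }B)-1 .$$
Under the original law, these variables are martingale differences in $B$. The final state has entropy at most $K\ln2$, so (A.10) gives $\sum_i\mathbf E\zeta_{i,B}^2\le CK$. Put $V_i=\sum_B\mathbf E\zeta_{i,B}^2$. The average of $V_i$ over $i\in\mathcal I$ is at most $CnK/L^2\le C/C_1^2$.

Now condition every block on $\omega_i=1$. The new law of the chain has likelihood ratio $\prod_B(1+\zeta_{i,B})$ with respect to the original law. Except with probability $200V_i$ under the original law,
$$\Big|\sum_B\zeta_{i,B}\Big|\le0.1\quad\text{and}\quad\sum_B\zeta_{i,B}^2\le0.01 .$$
The likelihood ratio is then at least $e^{-0.11}$. The total variation distance between the two laws is therefore at most $0.11+200V_i$. For large $C_1$, its average over $i$, $\sigma$ and the seed is at most $1/8$.

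The conditioned law does not depend on $\sigma_i$. Hence there are two sign vectors, differing in one index, for which the laws of the output are within $1/4$ in total variation. Their values of $\int fg_\sigma$ differ by at least $cL^{-s-1}$.

For one of the two, $\operatorname{Re}\langle\phi,u\rangle$ is in error by at least half of this difference with probability at least $3/8$. By (A.2), $\mathbf E\,H(u)\ge cL^{-2s-2}$, which is (3.10). ∎
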